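# Plug-In Properties That Cannot Be Combined

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class of linear functionals has the weak plug-in property if some rate optimal nonparametric estimator is $\sqrt n$-consistent for each member, with uniform constants. If two classes have this property, does their union? We show that it need not, and we find the largest possible loss. In the white noise model on a Sobolev ball of order $\alpha$, every finite union of bounded classes with the property admits the plug-in rate $n^{-(2\alpha+1)/(4\alpha+4)}$. For the unit balls of two suitable subspaces, no rate optimal estimator does better. In the same model we give a necessary and sufficient condition for an arbitrary ellipsoid of functionals to have the property. For Lipschitz densities we exhibit two incompatible classes of events.

*AMS subject classifications.* Primary 62G05; 62G07; 62C20.

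*Key words and phrases.* Plug-in property, minimax lower bound, principal angles, undersmoothing.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. from $P_\vartheta$, where $\vartheta$ ranges over a subset $\Theta$ of a Hilbert space and the minimax rate $r_n$ for estimating $\vartheta$ is slower than $n^{-1/2}$. A statistician releases one estimate $\hat\vartheta_n$. A user then picks $h$ from a class $\mathcal H$, independently of the data, and reports $\langle h,\hat\vartheta_n\rangle$. We would like

$$
\lim_{M\to\infty}\limsup_{n}\sup_{\vartheta\in\Theta,\,h\in\mathcal H}
P_\vartheta\Big(r_n^{-1}\|\hat\vartheta_n-\vartheta\|+\sqrt n\,|\langle h,\hat\vartheta_n-\vartheta\rangle|>M\Big)=0. \tag{1.1}
$$

Bickel and Ritov (2003) introduced this requirement. They call $\hat\vartheta_n$ a *weak plug-in estimator* (weak PIE), and we say that $\mathcal H$ has the *weak plug-in property* (weak PIP) if one exists. Their *uniform* property puts the supremum over $h$ inside the probability. They obtain uniform plug-in for suitable Donsker classes. For the whole unit ball in the white noise model, they prove that the mean square version of (1.1) is impossible.

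These results suggest that plug-in is possible when the class is small enough. For the uniform property, this picture is supported by their minimum distance construction, which merges estimators for two classes into one for the union. We show that the picture is wrong for the weak property. Two users can each be served, and yet no rate optimal estimate serves both.

Our sharp results concern the white noise model on a Sobolev ball of order $\alpha>0$. Put

$$
r_n=n^{-\alpha/(2\alpha+1)},\qquad \rho_n=n^{-(2\alpha+1)/(4\alpha+4)}. \tag{1.2}
$$

1. If finitely many subsets of the unit ball have the weak PIP, then some rate optimal estimator has error $O_P(\rho_n)$ simultaneously over their union (Theorem 4.1). A corresponding bound holds in every i.i.d. model with a polynomial rate in a separable Hilbert space.
2. The rate $\rho_n$ cannot be improved, even for two classes and one functional at a time. In fact, any pattern of compatibility among finitely many classes can occur, subject only to inheritance by subfamilies (Theorem 4.2).
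3. An ellipsoid of functionals, in any position relative to the Sobolev basis, has the weak PIP exactly when a sum of squared cosines of principal angles satisfies an explicit growth bound. A little-$o$ version, together with compactness, characterizes efficiency. Linear estimators suffice in both cases (Theorem 3.1).

For $\alpha=2$, for example, each user alone can be given the rate $n^{-1/2}$. Together they can only be guaranteed $n^{-5/12}$, which is little better than the rate $n^{-2/5}$ that follows from Cauchy–Schwarz. It also follows that the weak PIP is not equivalent to finiteness of any measure of size that stays finite under finite unions. This rules out characterizations by entropy integrals, entropy growth rates or Gaussian widths.

The later positive results that we know concern uniform plug-in. They include Nickl (2007) for maximum likelihood and Giné and Nickl (2008, 2009) for kernels and wavelets. Radulović and Wegkamp (2000) had already observed that smoothing can reach beyond Donsker classes. On the negative side, Ritov, Bickel, Gamst and Kleijn (2014) refine the argument for all bounded linear functionals in the case of posterior means. Derumigny and Schmidt-Hieber (2023) bound integrated variance from below in terms of integrated squared bias, which again corresponds to the whole unit ball. We know of no earlier treatment of compatibility between classes. Our lower bounds hold in probability and require no moments of the estimator.

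Section 2 gives a motivating example with histograms. Section 3 states the criterion for ellipsoids and proves its necessity. Section 4 contains the results on unions, and shows that incompatibility also occurs when estimates are required to be smooth. Section 5 constructs the linear estimates needed for the criterion.

Throughout, $\xi_n=O_P(a_n)$ *uniformly* means that $\lim_M\limsup_n\sup P(|\xi_n|>Ma_n)=0$, the supremum being over the parameter. The constant $C$ may change from line to line.

## 2. Histogram density estimation

Let $\mathcal P$ be the densities on $[0,1)$ with Lipschitz constant at most 1. They are bounded by 2, and the minimax $L_2$ rate is $n^{-1/3}$. Write $P_n$ for the empirical distribution.

For $k\ge1$, divide $R_k=[2^{-k},2^{1-k})$ into *cells* of length $\ell_k=2^{-10k}$, and also into *periods* of length $w_k=2^{-16k}$. The *combs*

$$
T_{ka}=\{x\in R_k:\lfloor 2^{17k}x\rfloor\equiv a \pmod{2^k}\},\qquad 0\le a<2^k,
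$$

partition $R_k$. Each has measure $4^{-k}$ and fills the fraction $2^{-k}$ of every period. With $k$ arbitrary and $U$ any union of cells of $R_k$, define

$$
\mathcal C_1=\{U\cap T_{k0}\},\qquad
\mathcal C_2=\{(U\cap T_{ka})\cup(T_{k0}\setminus U):1\le a<2^k\}.
$$

The first class requires undersmoothing on one comb in each $R_k$, which is affordable. The sets of the second class are spread so evenly that smoothing bias cancels on them. Together, the classes require undersmoothing on all the combs.

**Theorem 2.1.** *(i) For $l=1,2$ there is an estimator $\hat p$ such that, for all $p\in\mathcal P$ and $G\in\mathcal C_l$,*

$$
E\|\hat p-p\|_2^2\le Cn^{-2/3},\qquad E\Big(\int_G(\hat p-p)\Big)^2\le C/n .
$$

*(ii) If $\|\hat p-p\|_2=O_P(n^{-1/3})$ uniformly on $\mathcal P$, then for some $c>0$ and all large $n$,*

$$
\sup_{p\in\mathcal P,\ G\in\mathcal C_1\cup\mathcal C_2}
P\Big(\Big|\int_G(\hat p-p)\Big|\ge cn^{-4/9}\Big)\ge10^{-3}.
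$$

**Proof.** (i) Let $N=n^{1/3}\ge8$, and let $b_*$ be the power of 2 in $(1/(2N),1/N]$. The histogram $H_b$ with dyadic bins of width $b$ has pointwise bias at most $b$ and pointwise variance at most $2/(nb)$. For any set $G$, the variance of $\int_GH_b$ is at most $1/n$.

Call $k$ *small* if $2^{12k}\le N$. The intersections $B$ of a cell and a comb in $R_k$, over all small $k$, number at most $N$. Given a preliminary estimate $\tilde p$, set

$$
\hat p=\tilde p+\sum_B\frac{P_n(B)-\int_B\tilde p}{|B|}\,\mathbf 1_B .
$$

This replaces the projection of $\tilde p$ on the span of the $\mathbf 1_B$ by its empirical version, so it adds at most $2N/n$ to the risk. For small $k$, every set $G\subset R_k$ of either class now satisfies $\int_G\hat p=P_n(G)$. Nothing changes on the other $R_k$.

For the remaining $k$ we have $w_k\le b_*$ and $4^{-k}w_k\le n^{-1/2}$. Suppose that $G\subset V\subset R_k$, that $V$ is a union of bins of width $b\ge w_k$, and that $G$ fills the fraction $2^{-k}$ of every period in $V$. Then $E\int_GH_b=2^{-k}\int_Vp$. This is also the integral over $G$ of the period averages of $p$. Hence

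$$
\Big|E\int_G(H_b-p)\Big|\le4^{-k}w_k\le n^{-1/2}. \tag{2.1}
$$

For $\mathcal C_2$, take $\tilde p=H_{b_*}$. If $2^{-k}\ge b_*$, then (2.1) applies with $V=R_k$. Otherwise the bias is at most $4^{-k}b_*\le b_*^3$.

For $\mathcal C_1$ and $k$ not small, let $b_k$ be the largest power of 2 not exceeding

$$
\min\{b_*,\max(\ell_k,4^kn^{-1/2})\}.
$$

Take $\tilde p=H_{b_k}$ on $T_{k0}$, and $\tilde p=H_{b_*}$ off these combs. The integrated squared bias is at most $b_*^2$. The integrated variance is at most

$$
\frac Cn\Big(N+\sum_k\min(2^{8k},2^{-4k}\sqrt n)\Big)\le\frac{CN}{n}.
$$

If $b_k\le4^kn^{-1/2}$, the bias on $U\cap T_{k0}$ is at most $4^{-k}b_k\le n^{-1/2}$. Otherwise $b_k=\min(b_*,\ell_k)$, and (2.1) applies with $V=U$.

(ii) Choose $M$ so that $P(\|\hat p-p\|_2>M/N)\le1/2000$ for all $p$ and all large $n$. Put $t=(M+1)/N$. Let $k$ be the least integer for which

$$
d:=2^{9k-1}\ge1024\,nt^2=1024(M+1)^2N,
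$$

and write $\ell=\ell_k$, $m=2^k$. Note that $\ell\le1/N$.

Group the cells of $R_k$ into $d$ adjacent pairs. Let $\psi_j$ be the symmetric tent of height $\ell/2$ on the left cell of pair $j$, minus the corresponding tent on the right cell. With independent uniform signs $\xi_j$, put $p=1+\sum_j\xi_j\psi_j\in\mathcal P$. Let $U$ be the union of the cells carrying a positive tent. Choose $a$ uniformly from $\{0,\dots,m-1\}$, independently of everything else, and consider

$$
W=\int_{T_{ka}\cap U}(\hat p-p)-\int_{T_{ka}\setminus U}(\hat p-p)
=\sum_j\xi_jc_{ja}-\Delta .
$$

Here $c_{ja}$ is the integral of $(\hat p-1)\operatorname{sign}\psi_j$ over $T_{ka}$, and

$$
\Delta=\int_{T_{ka}}|p-1|=4^{-k}\ell/4=\frac{d\ell^2}{2m}\asymp n^{-4/9}.
$$

To evaluate this integral, pair the points of a cell that are $\ell/2$ apart. They lie in the same comb, and their tent heights sum to $\ell/2$. By the definition of the two classes, $W$ is a signed sum of at most four errors $\int_G(\hat p-p)$ with $G\in\mathcal C_1\cup\mathcal C_2$.

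Given the data, the signs are independent, with means $\mu_j=\tanh(Z_j/2)$, where

$$
Z_j=\sum_i\log\frac{1+\psi_j(X_i)}{1-\psi_j(X_i)}.
$$

The logarithm has Lebesgue integral zero and is bounded in absolute value by $3|\psi_j|$. Since $\int\psi_j^2=\ell^3/6$ and $n\ell^3\le1$, we get $EZ_j^2\le4n\ell^3$ and $E\mu_j^2\le n\ell^3$. Thus $\sum_j\mu_j^2\le4dn\ell^3$ with probability at least $3/4$.

Fix data for which this holds and $\|\hat p-1\|_2\le t$. For at least half the values of $a$,

$$
\sum_jc_{ja}^2\le\frac{2\ell}{m}\int_{T_{ka}}(\hat p-1)^2\le\frac{4\ell t^2}{m^2}.
$$

Fix such an $a$, and condition also on the signs with $|\mu_j|>1/2$. Every $\xi_j$ then has conditional mean at most $2|\mu_j|$ in absolute value. By Cauchy–Schwarz, the conditional mean of $\sum\xi_jc_{ja}$ is at most

$$
8t\ell^2\sqrt{dn}/m=16t\sqrt{n/d}\,\Delta\le\Delta/2 .
$$

The remaining signs have kurtosis at most 3, so conditionally $EW^4\le24(EW^2)^2$ and $EW^2\ge\Delta^2/4$. The Paley–Zygmund inequality gives $|W|\ge\Delta/4$ with conditional probability at least $1/43$. Altogether,

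$$
P\big(\|\hat p-1\|_2>t\ \text{ or }\ |W|\ge\Delta/4\big)\ge3/344 .
$$

Since $\|p-1\|_2\le1/N$, the first alternative has probability at most $1/2000$. One of the four errors is therefore at least $\Delta/16$ in absolute value with probability greater than $10^{-3}$. This remains true for some fixed $\xi$ and $a$. ∎

We do not claim that $4/9$ is the extreme exponent for events. To obtain a sharp answer we turn to the white noise model.

## 3. Feasibility of weak plug-in

### 3.1. The model

We observe $X_{ij}=\vartheta_j+\varepsilon_{ij}$, for $1\le i\le n$ and $j\ge1$, with independent standard normal errors. Let $Y$ be the sequence of sample means, let $(e_j)$ be the standard basis of $\ell_2$, and put

$$
\Theta=\{\vartheta:\|\vartheta\|_\alpha\le1\},\qquad
\|\vartheta\|_\alpha^2=\sum_jj^{2\alpha}\vartheta_j^2 .
$$

The minimax rate is $r_n$ of (1.2). We write

$$
\beta=\frac2{2\alpha+1}<2,\qquad N=nr_n^2=n^{\beta/2}.
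$$

Estimators take values in $\ell_2$, and classes of functionals are subsets of its unit ball. For each $h$, the variable $\langle h,Y\rangle$ is normal with mean $\langle h,\vartheta\rangle$ and variance $\|h\|^2/n$.

**Definition 3.1.** An estimator is *rate optimal* if $\|\hat\vartheta_n-\vartheta\|=O_P(r_n)$ uniformly on $\Theta$. It is an *efficient weak PIE* for $\mathcal H$ if, in addition, for every $\epsilon>0$,

$$
\sup_{\vartheta\in\Theta,\,h\in\mathcal H}P_\vartheta\big(\sqrt n\,|\langle h,\hat\vartheta_n-Y\rangle|>\epsilon\big)\to0 .
$$

Replacing $\langle h,\vartheta\rangle$ by $\langle h,Y\rangle$ in (1.1) gives an equivalent condition.

### 3.2. Ellipsoids of functionals

An *ellipsoid* is a class $\mathcal H=\{Ax:\|x\|\le1\}$, where $A$ is self-adjoint and $0\le A\le I$. This includes the unit ball of every closed subspace.

For $i,k\ge0$, let $\Pi_i$ be the spectral projection of $A$ for $(2^{-i-1},2^{-i}]$. Let $Q_k$ be the projection on the coordinates $j$ with $2^{-k-1}<j^{-\alpha}\le2^{-k}$. The singular values of the finite rank operator $\Pi_iQ_k$ are the cosines of the principal angles between the two ranges. Counting them with multiplicity, define

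$$
D(\delta)=\sum_{i,k\ge0}\ \sum_{\sigma\in\operatorname{sv}(\Pi_iQ_k)}
\sigma^2\,\mathbf 1\{2^{-i-k}\sigma\ge\delta\}. \tag{3.1}
$$

Informally, ignoring a principal direction causes a bias of $2^{-i-k}\sigma$, and correcting that bias costs a variance of $\sigma^2/n$.

**Theorem 3.1.** *Let $\mathcal H$ be an ellipsoid in the white noise model.*

*(a) It has the weak PIP if and only if $D(\delta)=O(\delta^{-\beta})$ as $\delta\to0$.*

*(b) It has an efficient weak PIE if and only if $A$ is compact and $D(\delta)=o(\delta^{-\beta})$.*

*In each case the estimator can be taken linear, with the required bounds holding in mean square.*

For $A=\operatorname{diag}(j^{-s})$ we have $D(\delta)\asymp\delta^{-1/(\alpha+s)}$. Thus the weak PIP holds exactly for $s\ge1/2$, and efficiency exactly for $s>1/2$. The case $s=0$ strengthens the impossibility theorem of Bickel and Ritov from mean square to probability.

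We prove necessity here and sufficiency in Section 5. Gaussian priors are a standard way to show that linear rules are nearly optimal; see Juditsky and Nemirovski (2018). We need a prior under which the functional is correlated with the parameter. Write $u\otimes v$ for the operator $x\mapsto\langle v,x\rangle u$, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Lemma 3.1.** *Let $(\vartheta,h)$ be a centered Gaussian pair of finite rank, independent of the errors, with $\vartheta$ supported on finitely many coordinates. Let $K=E(h\otimes\vartheta)$ and $\Delta=\operatorname{tr}K>0$. If $68t\sqrt n\,\|K\|_{HS}\le\Delta$, then every estimator $T$ satisfies*

$$
P\big(\|T\|>t\ \text{ or }\ |\langle h,T-Y\rangle|\ge\Delta/4\big)\ge1/576 .
$$

**Proof.** Let $\bar h$ be the conditional mean of $h$ given the data. On the coordinates supporting $\vartheta$, the covariance $\Sigma$ of $Y$ is at least $I/n$, and $\bar h=K\Sigma^{-1}Y$. Hence

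$$
E\|\bar h\|^2\le n\|K\|_{HS}^2=:\nu^2 .
$$

The variable $V=\langle\bar h,Y\rangle$ is a quadratic polynomial in Gaussian variables, and $EV=E\langle h,Y\rangle=\Delta$. Every such polynomial satisfies $EV^4\le81(EV^2)^2$ (Janson, 1997, Chapter 5). By Paley–Zygmund, $P(|V|\ge\Delta/2)\ge1/144$. Also $P(\|\bar h\|>17\nu)\le1/289$. Thus $|V|\ge\Delta/2$ and $\|\bar h\|\le17\nu$ hold together with probability at least $1/288$.

Fix such data, and suppose $\|T\|\le t$. The conditional law of $\langle h,Y-T\rangle$ is normal, with mean $V-\langle\bar h,T\rangle$. This mean has absolute value at least $\Delta/2-17\nu t\ge\Delta/4$. By symmetry about the mean, $|\langle h,Y-T\rangle|\ge\Delta/4$ with conditional probability at least $1/2$. ∎

We index all the nonzero singular values in (3.1) by one letter $p$, so that

$$
\Pi_iQ_k=\sum_{p:\,(i_p,k_p)=(i,k)}\sigma_p\,u_p\otimes v_p,\qquad
\lambda_p=2^{-i_p-k_p}\sigma_p .
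$$

The unit vectors $u_p$ and $v_p$ lie in the ranges of $\Pi_{i_p}$ and $Q_{k_p}$, and $\langle u_p,v_p\rangle=\sigma_p$. The operators $u_p\otimes v_p$ are orthonormal in the Hilbert–Schmidt inner product. Let $k_0$ be the least integer with $2^{-k_0}\le r_n$. Then

$$
\sum_{k<k_0}\operatorname{rank}Q_k\le2^{1/\alpha}N. \tag{3.2}
$$

**Lemma 3.2.** *There is an absolute constant $c_0>0$ with the following property. For every rate optimal estimator there is $C_1<\infty$ such that, for all large $n$, any ellipsoid and any $\delta$ with $D(\delta)\ge C_1N$ satisfy*

$$
\sup_{\vartheta\in\Theta,\,h\in\mathcal H}
P_\vartheta\big(|\langle h,\hat\vartheta_n-Y\rangle|\ge c_0\delta\big)>10^{-3}.
$$

**Proof.** Choose $M$ so that $P_\vartheta(\|\hat\vartheta_n-\vartheta\|>Mr_n)\le1/2000$ on $\Theta$ for large $n$. Put $C_1=2^{1/\alpha}+68^2(M+1)^2$.

All sums below run over the finitely many $p$ with $\lambda_p\ge\delta$ and $k_p\ge k_0$. Since $\sum_i\|\Pi_iQ_k\|_{HS}^2\le\operatorname{rank}Q_k$, (3.2) gives

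$$
d:=\sum\sigma_p^2\ge68^2(M+1)^2N .
$$

Let $w_p=\delta\sigma_p^2/(d\lambda_p)$, so that $\sum w_p\le1$. With independent standard normal variables $g_p$ and $\eta=1/200$, put

$$
\vartheta=\eta\sum g_p\sqrt{w_p}\,2^{-k_p}v_p,\qquad
h=\eta\sum g_p\sqrt{w_p}\,2^{-i_p}u_p .
$$

Then $E\|\vartheta\|_\alpha^2\le4\eta^2$, and $h=Ax$ with $E\|x\|^2\le4\eta^2$. So $(\vartheta,h)\in\Theta\times\mathcal H$ except with probability at most $1/5000$. Moreover,

$$
K=\frac{\eta^2\delta}{d}\sum\sigma_p\,u_p\otimes v_p,\qquad
\Delta=\eta^2\delta,\qquad \|K\|_{HS}=\Delta/\sqrt d .
$$

Lemma 3.1 applies with $t=(M+1)r_n$. When $\vartheta\in\Theta$, the restriction $k_p\ge k_0$ gives $\|\vartheta\|\le r_n$. Hence $P(\vartheta\in\Theta,\ \|\hat\vartheta_n\|>t)\le1/2000$. Since $1/576-1/5000-1/2000>10^{-3}$, the lemma follows with $c_0=\eta^2/4$. ∎

**Proof of necessity in Theorem 3.1.** For a weak PIE, Lemma 3.2 implies $D(\kappa n^{-1/2})<C_1n^{\beta/2}$ for a sufficiently large fixed $\kappa$ and all large $n$. Since $D$ is monotone,

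$$
\limsup_{\delta\to0}\delta^\beta D(\delta)\le C_1\kappa^\beta .
$$

For an efficient weak PIE this holds for every $\kappa>0$, with the same $C_1$.

If $A$ is not compact, then $\mathcal H$ contains $cf_1,cf_2,\dots$ for some $c>0$ and some orthonormal sequence $(f_l)$. Fix $n$ and take $\vartheta=0$. As $l\to\infty$, $\langle f_l,\hat\vartheta_n\rangle\to0$ almost surely, whereas $\sqrt n\langle f_l,Y\rangle$ is standard normal. This rules out efficiency. ∎

## 4. Minimaxity and joint plug-in

### 4.1. Main results

We first bound the price of serving several users. No Gaussian or ellipsoidal structure is needed.

**Theorem 4.1.** *Consider an i.i.d. model with $\Theta$ contained in a separable Hilbert space, and let $r_n=n^{-\gamma/2}$ with $0<\gamma<1$. Suppose that each of the subsets $\mathcal H_1,\dots,\mathcal H_L$ of the unit ball has an estimator satisfying (1.1). Then there is a $\Theta$-valued estimator such that, uniformly on $\Theta$,*

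$$
\|\hat\vartheta_n-\vartheta\|=O_P(r_n),\qquad
\sup_{h\in\mathcal H_1\cup\dots\cup\mathcal H_L}|\langle h,\hat\vartheta_n-\vartheta\rangle|
=O_P\big(n^{-1/(4-2\gamma)}\big).
$$

In the white noise model $\gamma=2\alpha/(2\alpha+1)$, and the last rate is $\rho_n$. The proof applies the median argument of Lugosi and Mendelson (2019) to weak PIEs computed on subsamples. It ends with the minimum distance step of Bickel and Ritov.

**Proof.** We may replace each class by a countable dense subset. Put $q=\lfloor n^{1/(2-\gamma)}\rfloor$ and $m=\lfloor n/q\rfloor$, so that $m/q^{1-\gamma}\to1$. Fix $l$, and compute the weak PIE for $\mathcal H_l$ on $m$ disjoint subsamples of size $q$. Call the results $T_1,\dots,T_m$.

Choose $M$ so that, for large $n$ and all $\vartheta\in\Theta$, $h\in\mathcal H_l$, each of the events

$$
\|T_b-\vartheta\|>Mr_q,\qquad |\langle h,T_b-\vartheta\rangle|>Mq^{-1/2}
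$$

has probability at most $1/16$. Let $t=64Mq^{-1/2}$, and define

$$
F=\sup_{h\in\mathcal H_l}\frac1m\sum_{b=1}^m\mathbf 1\{|\langle h,T_b-\vartheta\rangle|\ge2t\}.
$$

Put $U_b=(T_b-\vartheta)\mathbf 1\{\|T_b-\vartheta\|\le Mr_q\}$ and $\phi(x)=\min\{1,(|x|/t-1)_+\}$. The $b$th indicator in $F$ is at most

$$
\phi(\langle h,U_b\rangle)+\mathbf 1\{\|T_b-\vartheta\|>Mr_q\},
$$

and each of these two terms has expectation at most $1/16$. The function $\phi$ vanishes at zero and has Lipschitz constant $1/t$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent uniform signs $\xi_b$,

$$
EF\le\frac18+\frac4t\,E\Big\|\frac1m\sum_b\xi_bU_b\Big\|
\le\frac18+\frac{4Mr_q}{t\sqrt m}\le\frac14
$$

for large $n$. Changing one subsample changes $F$ by at most $1/m$. The bounded differences inequality therefore gives $P(F\ge1/2)\le e^{-m/8}$.

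Let $\mu_l(h)$ be the median of the $\langle h,T_b\rangle$. When $F<1/2$, we have $|\mu_l(h)-\langle h,\vartheta\rangle|\le2t$ for every $h\in\mathcal H_l$. Let $\tilde\vartheta_n$ be one of the weak PIEs computed on the full sample, and put

$$
J(\vartheta')=r_n^{-1}\|\vartheta'-\tilde\vartheta_n\|
+\sqrt q\,\max_l\sup_{h\in\mathcal H_l}|\langle h,\vartheta'\rangle-\mu_l(h)| .
$$

This function is continuous, and $J(\vartheta)=O_P(1)$ uniformly. Take for $\hat\vartheta_n$ the first element of a fixed dense sequence in $\Theta$ at which $J\le\inf_\Theta J+1$. Then $J(\hat\vartheta_n)\le J(\vartheta)+1$, and the triangle inequality gives both claims. ∎

The next theorem shows that this rate is exact, even with the supremum outside the probability. The basic case is $L=2$, with $\mathcal K$ consisting of the empty set and the two singletons.

**Theorem 4.2.** *Consider the white noise model with $\alpha>0$. Let $\mathcal K$ be a family of subsets of $\{1,\dots,L\}$ that contains the singletons and is closed under taking subsets. There are closed subspaces of $\ell_2$ whose unit balls $\mathcal H_1,\dots,\mathcal H_L$ have the following properties. Write $\mathcal H_I=\bigcup_{l\in I}\mathcal H_l$ for nonempty $I$.*

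*(a) If $I\in\mathcal K$, then $\mathcal H_I$ has a linear weak PIE.*

*(b) If $I\notin\mathcal K$, then for every rate optimal estimator there is $c>0$ such that*

$$
\liminf_n\sup_{\vartheta\in\Theta,\,h\in\mathcal H_I}
P_\vartheta\big(|\langle h,\hat\vartheta_n-\vartheta\rangle|\ge c\rho_n\big)>0 .
$$

*Given any positive sequence $\epsilon_n\to0$, the balls can be replaced by compact ellipsoids so that the estimators in (a) are efficient and (b) holds with $\epsilon_n\rho_n$ in place of $c\rho_n$.*

For two users the construction is easy to describe. Their subspaces are spanned by vectors close to $a_je_j+z_j$ and $a_je_j-z_j$, respectively. Here $a_j$ is small, and $z_j$ has such high frequency that it carries almost no signal. An estimator can account for $a_j\vartheta_j$ by placing $\pm a_jY_j$ in the direction $z_j$. This costs variance $a_j^2/n$ rather than $1/n$, but the two users need opposite signs.

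General patterns are obtained by a direct sum over the forbidden sets. Kunjwal, Heunen and Fritz (2014) use that device for incompatible quantum measurements.

**Proof.** Put $s=1/(4\alpha+4)$. Direct calculation gives

$$
\frac{1-2s}{\alpha+s}=\beta,\qquad N^{-(\alpha+s)}=\rho_n. \tag{4.1}
$$

Let $I_1,\dots,I_m$ be the subsets not in $\mathcal K$. We may assume $m\ge1$. Call $j$ a *source* if $j\equiv a\pmod{m+1}$ for some $1\le a\le m$, and then put $I(j)=I_a$. For each source $j$, let $W_j$ be spanned by the coordinates

$$
(m+1)(L2^j+l),\qquad 1\le l\le L .
$$

These coordinates are not sources, they exceed $2^j$, and they are different for different $j$. Choose unit vectors $z_{jl}\in W_j$, $l\in I(j)$, forming a regular simplex centered at zero. They sum to zero, and every proper subfamily is linearly independent. Set

$$
a_j=\tfrac12j^{-s},\qquad f_{jl}=a_je_j+\sqrt{1-a_j^2}\;z_{jl}.
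$$

For a nonincreasing sequence $b_j\in(0,1]$, define

$$
\mathcal H_l=\Big\{\sum_{j:\,l\in I(j)}b_jx_jf_{jl}:\ \sum x_j^2\le1\Big\}.
$$

This is the unit ball of a subspace if $b_j\equiv1$, and a compact ellipsoid if $b_j\to0$.

*Compatible families.* Let $I\in\mathcal K$, and let $F_j$ be the span of the $f_{jl}$ with $l\in I\cap I(j)$. The set $I\cap I(j)$ is a proper subset of $I(j)$. Linear independence of the corresponding simplex vertices gives

$$
|\langle f,e_j\rangle|\le Cj^{-s}\|f\|,\qquad f\in F_j, \tag{4.2}
$$

where $C$ depends only on $L$. The class $\mathcal H_I$ lies in the ellipsoid defined by $A=\sum_jb_j\operatorname{Proj}_{F_j}$.

Both $A$ and the $Q_k$ preserve the mutually orthogonal blocks $\mathbb Re_j\oplus W_j$, so (3.1) can be computed block by block. For all large $j$, no $Q_k$ contains both $e_j$ and a coordinate of $W_j$. By (4.2), the coordinate $e_j$ then contributes at most one singular value, with

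$$
\sigma\le Cj^{-s},\qquad \lambda\le Cb_jj^{-\alpha-s}.
$$

The coordinates of $W_j$ contribute at most $L$ singular values, each with $\lambda\le2^{1-\alpha j}$. Thus, for $\delta\le1$,

$$
D(\delta)\le C\log(2/\delta)+C\sum_jj^{-2s}\,\mathbf 1\{Cb_jj^{-\alpha-s}\ge\delta\}.
$$

By (4.1) this is $O(\delta^{-\beta})$, and it is $o(\delta^{-\beta})$ if $b_j\to0$. Theorem 3.1 gives (a) and its efficient version.

*Incompatible families.* Let $I=I_a$. For $x$ supported on the sources $j\equiv a$, the simplex vertices cancel in the average

$$
\frac1{|I|}\sum_{l\in I}\sum_jb_jx_jf_{jl}=\sum_jb_ja_jx_je_j. \tag{4.3}
$$

As $x$ ranges over the unit ball, these averages fill a diagonal ellipsoid. Its function $D(\delta)$ is at least the number of $j\equiv a$ with $b_jj^{-\alpha-s}/2\ge\delta$. With $C_1$ from Lemma 3.2, take

$$
j_n=(m+1)\lceil C_1N\rceil,\qquad
\delta_n=\tfrac12b_{j_n}j_n^{-\alpha-s}\asymp b_{j_n}\rho_n .
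$$

Then $D(\delta_n)\ge C_1N$. By Lemma 3.2 and (4.3), for large $n$ there are $\vartheta\in\Theta$ and $h\in\mathcal H_I$ with

$$
P_\vartheta\big(|\langle h,\hat\vartheta_n-Y\rangle|\ge c_0\delta_n\big)\ge10^{-3}/L .
$$

If $b_j\equiv1$, then $\sqrt n\,\delta_n\to\infty$. We may therefore replace $Y$ by $\vartheta$, halving the threshold and losing $o(1)$ in probability. This proves (b).

For the last assertion, choose $b_j\downarrow0$ so slowly that $b_n/\epsilon_n\to\infty$ and $b_n\log n\to\infty$. Since $j_n\le n$ for large $n$, we have $b_{j_n}\ge b_n$, and the same argument applies. ∎

### 4.2. Smooth estimates

The estimates just described use very high frequencies. One might hope to restore compatibility by admitting only estimates as smooth as the parameter. This also fails. Call an estimator *smooth* if $\|\hat\vartheta_n\|_\alpha=O_P(1)$ uniformly on $\Theta$.

**Theorem 4.3.** *In the white noise model there are $\kappa>0$ and two ellipsoids $\mathcal H_+$, $\mathcal H_-$, each having a smooth linear weak PIE, such that every smooth estimator satisfies, for some $c>0$,*

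$$
\liminf_n\sup_{\vartheta\in\Theta,\ h\in\mathcal H_+\cup\mathcal H_-}
P_\vartheta\big(|\langle h,\hat\vartheta_n-\vartheta\rangle|\ge cn^{-1/2+\kappa}\big)>0 .
$$

Unlike Theorem 4.2, this lower bound concerns smooth estimators only.

**Proof.** Choose an integer $q$ with $2\alpha q\ge3(2\alpha+1)$. For odd $j$ put $j'=2j^q$, and let

$$
\mathcal H_\pm=\Big\{2^{-1/2}\sum_{j\text{ odd}}x_j(e_{j'}\pm e_j/j):\ \sum x_j^2\le1\Big\}.
$$

Put $J_0=n^{1/(2\alpha q+1)}$ and $J_1=n^{1/(2\alpha q)}$. Then $J_1^3\le N$, and $j'>N$ whenever $j>J_0$.

Let $\tilde\vartheta$ retain the coordinates $i\le N$ of $Y$ and the coordinates $j'$ with $j\le J_0$, and set the others to zero. Its mean squared error is $O(r_n^2)$, and $E\|\tilde\vartheta\|_\alpha^2\le2+4^\alpha$. Define

$$
\hat\vartheta_\pm=\tilde\vartheta\pm\Xi,\qquad
\Xi=\sum_{J_0<j\le J_1,\ j\text{ odd}}jY_{j'}e_j .
$$

We have $E\|\Xi\|^2\le J_0^{2-2\alpha q}+J_1^3/n\le2r_n^2$. Since $\Xi$ is supported on coordinates at most $N$, also $E\|\Xi\|_\alpha^2\le2$. So both estimators are smooth and rate optimal.

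For odd $j\le J_1$, the functional $e_{j'}\pm e_j/j$ takes the same value at $\hat\vartheta_\pm$ as at $Y$. For $h\in\mathcal H_\pm$, it follows that $\langle h,\hat\vartheta_\pm-Y\rangle$ has variance at most $1/n$. Its mean is at most $J_1^{-\alpha q}+N^{-\alpha-1}\le2n^{-1/2}$ in absolute value. Thus $\hat\vartheta_\pm$ is a weak PIE for $\mathcal H_\pm$.

Now take any smooth estimator, and choose $M$ so that $P_\vartheta(\|\hat\vartheta_n\|_\alpha>M)\le1/2000$ on $\Theta$ for large $n$. Let $F$ be the $d$-dimensional span of the $e_{j'}$ with $j$ odd and $2d<j\le4d$. With $g$ standard normal in $F$ and $\eta=1/200$, put

$$
a=\{2(4d)^q\}^{-\alpha},\qquad h=\eta g/\sqrt d,\qquad \vartheta=ah .
$$

Except with probability at most $2\eta^2$, we have $\|h\|\le2^{-1/2}$. In that case $\vartheta\in\Theta$, and $h$ is the average of a member of $\mathcal H_+$ and a member of $\mathcal H_-$.

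Let $T$ be the projection of $\hat\vartheta_n$ on $F$. If $\|\hat\vartheta_n\|_\alpha\le M$, then $\|T\|\le t:=2^{\alpha q}Ma$. Here $\Delta=\eta^2a$ and $\|K\|_{HS}=\Delta/\sqrt d$. So Lemma 3.1 applies when $d\ge68^2nt^2$, which holds for $d=\lceil CJ_0\rceil$ with $C$ large. Then $a\asymp(J_0/n)^{1/2}$. We finish as in Theorem 4.2, with $\kappa=1/(4\alpha q+2)$. ∎

## 5. Construction of linear estimates

It remains to prove sufficiency in Theorem 3.1. Put

$$
\tilde A=\sum_i2^{-i}\Pi_i,\qquad S=\sum_k2^{-k}Q_k .
$$

The images of the unit ball under these operators contain $\mathcal H$ and $\Theta$, respectively. The plug-in bias of a linear estimate $BY$ is therefore at most the operator norm $\|\tilde A(I-B)S\|$.

The natural choice of $B$ retains the terms with $\lambda_p\ge\delta$. The discarded terms are individually small, but they could accumulate across the values of $i_p+k_p$. The next lemma makes them sufficiently orthogonal, at a cost of the same order.

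**Lemma 5.1.** *Suppose $D(x)\le\Lambda x^{-\beta}$ for $0<x\le\delta$. Then there is an operator $B$ with*

$$
\|B\|_{HS}^2\le C\Lambda\delta^{-\beta},\qquad \|\tilde A(I-B)S\|\le4\delta,
$$

*where $C$ depends only on $\alpha$.*

**Proof.** Let $B_0=\sum_{\lambda_p\ge\delta}\sigma_p\,u_p\otimes v_p$, so that $\|B_0\|_{HS}^2=D(\delta)$.

Fix an integer $t\ge1$. For $l\ge0$, let $\mathcal I_l$ be the set of $p$ with

$$
i_p+k_p=l,\qquad 2^{-t}\delta\le\lambda_p<2^{1-t}\delta,
$$

and let $m_l$ be its size. Since $\sigma_p=2^l\lambda_p$ on $\mathcal I_l$,

$$
\sum_lm_l4^{l-t}\delta^2\le D(2^{-t}\delta)\le\Lambda2^{t\beta}\delta^{-\beta}. \tag{5.1}
$$

In particular, only finitely many $\mathcal I_l$ are nonempty. Within $\mathcal I_l$ the $u_p$ are orthonormal, and so are the $v_p$. Therefore

$$
G_l=\sum_{p\in\mathcal I_l}\sigma_p\,u_p\otimes v_p
$$

satisfies $\|G_l\|\le2^{l+1-t}\delta$ and $\|\tilde AG_lS\|\le2^{1-t}\delta$.

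Let $U_l$ and $V_l$ be the orthogonal projections on the spans of the $u_p$ and of the $v_p$, respectively, over $p\in\bigcup_{l'\ge l+t}\mathcal I_{l'}$. Each $u_p$ lies in the range of one $\Pi_i$, so $U_l$ commutes with all the $\Pi_i$. Similarly, $V_l$ commutes with all the $Q_k$. Define

$$
G_l'=(I-U_l)G_l(I-V_l),\qquad B_t=\sum_l(G_l-G_l'),\qquad Z_t=\sum_l\tilde AG_l'S .
$$

We first bound the cost of $B_t$. From $G_l-G_l'=U_lG_l+(I-U_l)G_lV_l$ we get

$$
\|G_l-G_l'\|_{HS}^2\le2\|G_l\|^2\sum_{l'\ge l+t}m_{l'} .
$$

The block $\Pi_i(G_l-G_l')Q_k$ vanishes unless $i+k=l$, so these operators are Hilbert–Schmidt orthogonal for different $l$. Summing and using (5.1),

$$
\|B_t\|_{HS}^2\le8\delta^24^{-t}\sum_{l'}m_{l'}\sum_{l\le l'-t}4^l
\le11\,\Lambda\,2^{-(2-\beta)t}\delta^{-\beta}. \tag{5.2}
$$

Next we bound $Z_t$. The operator

$$
\tilde AG_l'S=(I-U_l)\tilde AG_lS(I-V_l)
$$

has norm at most $2^{1-t}\delta$, and its range is orthogonal to that of $U_l$. If $l'\ge l+t$, the range of $\tilde AG_{l'}'S$ lies in the span of the vectors $u_p-U_{l'}u_p$, $p\in\mathcal I_{l'}$, and hence in the range of $U_l$. The same statements hold for the adjoints, with $V$ in place of $U$.

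Within one residue class of $l$ modulo $t$, the summands of $Z_t$ thus have orthogonal ranges, and so do their adjoints. The norm of their sum is the largest of their norms. There are $t$ residue classes, so

$$
\|Z_t\|\le t\,2^{1-t}\delta. \tag{5.3}
$$

Put $B=\sum_{t\ge0}B_t$. Since $\beta<2$, (5.2) shows that this series converges in Hilbert–Schmidt norm and obeys the first bound of the lemma. Comparing the blocks $\Pi_i(\cdot)Q_k$ gives $\tilde A(I-B)S=\sum_{t\ge1}Z_t$. The second bound follows from (5.3). ∎

**Proof of sufficiency in Theorem 3.1.** For (a), apply Lemma 5.1 with $\delta=n^{-1/2}$. Then $\|B\|_{HS}^2=O(N)$. We make two finite rank corrections, to control the global bias and the variance of each functional.

For $k<k_0$, put $\Gamma_k=Q_k$. For $k\ge k_0$, let $\Gamma_k$ project on the right singular vectors of $BQ_k$ with singular value greater than 1. Let $\Gamma_i'$ project on the left singular vectors of $\Pi_iB$ with singular value greater than 1. By (3.2) and the bound on $\|B\|_{HS}$, the projections $\Gamma=\sum\Gamma_k$ and $\Gamma'=\sum\Gamma_i'$ have rank $O(N)$. They commute with $S$ and $\tilde A$, respectively. Define

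$$
R=(I-\Gamma')(I-B)(I-\Gamma),\qquad \hat\vartheta_n=(I-R)Y .
$$

Since $I-R=\Gamma'+(I-\Gamma')\Gamma+(I-\Gamma')B(I-\Gamma)$, we have $\|I-R\|_{HS}^2=O(N)$. In particular, $\hat\vartheta_n$ takes values in $\ell_2$. The construction also gives

$$
\|RQ_k\|\le2\cdot\mathbf 1\{k\ge k_0\},\qquad \|\Pi_iR\|\le2,\qquad \|\tilde ARS\|\le4\delta .
$$

Summing geometric series, $\|RS\|\le4r_n$ and $\|\tilde AR\|\le4$. Hence, for $\vartheta\in\Theta$ and $h\in\mathcal H$,

$$
E\|\hat\vartheta_n-\vartheta\|^2\le16r_n^2+n^{-1}\|I-R\|_{HS}^2=O(r_n^2),
$$

$$
E\langle h,\hat\vartheta_n-Y\rangle^2\le16\delta^2+n^{-1}\|\tilde AR\|^2. \tag{5.4}
$$

This proves (a).

For (b), the assumption $D(x)=o(x^{-\beta})$ allows us to choose $\delta=o(n^{-1/2})$ in Lemma 5.1 while keeping $\|B\|_{HS}^2=O(N)$. Compactness of $A$ means that every $\Pi_i$ has finite rank. Choose $i_n\to\infty$ so slowly that $\sum_{i<i_n}\operatorname{rank}\Pi_i\le N$, and replace $\Gamma_i'$ by $\Pi_i$ for $i<i_n$. All the preceding bounds remain valid, and now $\|\tilde AR\|\le4\cdot2^{-i_n}$. The right side of (5.4) is therefore $o(1/n)$. ∎

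## References

[1] Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033–1053.

[2] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**, 1510–1533.

[3] Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields* **141**, 333–387.

[4] Giné, E. and Nickl, R. (2009). Uniform limit theorems for wavelet density estimators. *Ann. Probab.* **37**, 1605–1646.

[5] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[6] Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* **46**, 1603–1629.

[7] Kunjwal, R., Heunen, C. and Fritz, T. (2014). Quantum realization of arbitrary joint measurability structures. *Phys. Rev. A* **89**, 052126.

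[8] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

[9] Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields* **175**, 957–973.

[10] Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* **138**, 411–449.

[11] Radulović, D. and Wegkamp, M. (2000). Weak convergence of smoothed empirical processes: beyond Donsker classes. In *High Dimensional Probability II*, 89–105. Birkhäuser, Boston.

[12] Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.* **29**, 619–639.
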